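# Zapping does not keep Policy Iteration polynomial on weighted PageRank Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PageRank Optimization, $f$ free edges of a graph are switched on or off to maximize the PageRank of a target node. Policy Iteration (PI), which switches all improving edges at once, is known to be polynomial on unweighted graphs when the zapping probability is fixed. We show that this guarantee fails on weighted graphs. For every zapping probability in $(0,1)$, we construct $n$-node instances with $O(n)$-bit weights on which PI takes $2^{\Omega(n)}$ iterations from a suitable initial policy. For every fixed rational zapping probability, deciding whether PI ever activates a given edge is PSPACE-complete. We also nearly determine the dependence on the largest integer weight $W$. At fixed zapping probability, PI takes $O(f(W+\log f))$ iterations, and it can take $(fW)^{1-\varepsilon}$ once $f$ is a large enough multiple of $\log 2W$. This lower bound holds even when all fixed edges have weight $1$ and all free edges have weight $W$.

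## 1 Introduction

The PageRank of a node is the long-run frequency with which a random surfer visits it. At each step the surfer follows an outgoing link, except that with probability $c$ it *zaps* to a random node. In the PageRank Optimization problem (PRO), some links are *free*, and we must decide which of them to activate so that a target node gets the largest possible PageRank.

Csáji, Jungers and Blondel [CJB14] cast PRO as a Markov Decision Process (MDP) with one binary decision per free edge. Policy Iteration (PI) on this MDP evaluates the current configuration and then switches every edge whose switch would be an improvement on its own. The same iteration is used to certify the robustness of graph neural networks [BG19]. Hollanders, Delvenne and Jungers showed that PI is exponential on a variant of PRO without zapping and with costs $\pm1$. With zapping, they obtained a positive result.

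**Theorem 1** (Hollanders, Delvenne and Jungers [HDJ11]). *If links are followed uniformly and the zapping probability is fixed and positive, then PI solves PRO in weakly polynomial time.*

Links often carry weights [NA08], and [HDJ11] also defines PRO for a surfer who follows each link with probability proportional to its weight. The known analyses of PI [CJB14, HDJ11] depend polynomially on the inverse of the smallest transition probability, so they are only pseudo-polynomial on weighted graphs. One might expect this to be a defect of the proofs. Zapping acts much like a discount, and PI is strongly polynomial on MDPs with a fixed discount factor, whatever their transition probabilities [Ye11, HMZ13].

The known lower bounds do not decide the matter. The exponential examples for PI are either undiscounted [Fea10] or have a discount factor tending to one [HDJ12]. The same is true of the recent deterministic examples of Zhong and Ye [ZY26a]. The classical examples that work at a fixed discount factor concern an algorithm that makes a single switch per iteration [MC94, LDK95].

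Our first contribution is to show that Theorem 1 needs its uniformity assumption. On weighted graphs, PI is exponential at every zapping probability, even if the surfer zaps 99% of the time (Theorem 2). Merely giving the free edges a common weight $W$ can force $(fW)^{1-\varepsilon}$ iterations (Theorem 3), and predicting the run is PSPACE-complete (Theorem 4). To our knowledge, these are the first superpolynomial lower bounds for this algorithm at a fixed zapping probability.

Our second contribution is to show that these examples are close to the worst possible. At fixed zapping probability, PI always stops within $O(f(W+\log f))$ iterations (Theorem 5). Moreover, the exponential example has at most two free edges per node, whereas with at most one the number of iterations is polynomial for all weights (Theorem 6).

## 2 PI needs exponential time despite zapping

An *instance* is a directed graph with positive integer edge weights, a target node $v$, and a set of $f$ free edges. The other edges are *fixed* and always active. Loops are allowed, and every node has a fixed outgoing edge. A *policy* is a set of activated free edges. It defines a stochastic matrix $P$ whose $i$-th row is proportional to the weights of the active edges leaving $i$.

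Fix $c\in(0,1)$ and let $\alpha=1-c$. The surfer follows $P$ with probability $\alpha$, and otherwise zaps to a uniformly random node. Define the *values* $x$ and their local means $y$ by
$$x=c\,e_v+\alpha y,\qquad y=Px .$$
All entries lie in $[0,1]$, and the PageRank $\pi_v$ is the average entry of $x$. PI replaces the current policy by
$$\{\text{free edges }(i,j):\ x_j\ge y_i\},\tag{1}$$
and stops when the policy no longer changes. The number of iterations is the number of policies evaluated.

This is the algorithm of [CJB14, HDJ11]. Indeed, substitution in the hitting-time equations shows that the expected time to reach $v$ from $i$ is $(x_v-x_i)/(c\pi_v)$. So (1) activates $(i,j)$ exactly when the hitting time from $j$ is at most the mean hitting time over the active links of $i$. The rule appears in the form (1), up to ties, in [BG19]. No ties occur in our examples.

The bounds for discounted MDPs do not apply to (1). In the MDP of [CJB14], a surfer who draws a deactivated edge draws again, and this second draw is not discounted.

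Our construction uses a node with a good but light fixed edge and two poor but heavy free edges. Both free edges should be deactivated. However, if the values of their endpoints keep overtaking each other, PI keeps exchanging one for the other. We can therefore hold the node back and release it at a chosen time. We arrange many such nodes so that their releases produce the very oscillation that holds the others back. Delaying a good switch by a stream of minor ones is the idea behind the deceleration lanes of Friedmann [Fri09] and Fearnley [Fea10]. Here the delaying signal may be far smaller than the delayed gain, which is why zapping does not destroy it.

In Sections 2 and 3, implied constants may depend on $c$ and $\varepsilon$.

**Theorem 2.** *For every $c\in(0,1)$ and $L\ge1$, there is an instance with $16L+2$ nodes, $8L$ free edges, at most two free edges leaving each node, and weights of $O(L)$ bits, on which PI takes $3^L$ iterations from some initial policy.*

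**Theorem 3.** *For all $c,\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all integers $W\ge1$ and $f\ge C\log_2(2W)$, there is an instance with at most $f$ free edges and $O(f+\log^3(fW))$ nodes on which PI takes at least $(fW)^{1-\varepsilon}$ iterations from some initial policy. All its fixed edges have weight $1$ and all its free edges have weight $W$.*

### 2.1 From affine forms to graphs

We first show that examples can be designed with signed coefficients. The norm of an affine form $F(u)=A_0+\sum_kA_ku_k$ is $\|F\|=|A_0|+\sum_k|A_k|$. Put
$$\rho=\alpha^3/16 .$$
A *system* consists of $N$ *cells*. Each cell has one fixed *option* and one or two free options. The options of a cell are distinct affine forms on $\mathbb R^N$, each of norm at most $\rho$.

**Lemma 1.** *Given a system, a number $\delta\in(0,1)$ and an integer $M\ge1$, there is an instance in which each cell is a node whose outgoing edges correspond to its options. The fixed option is a fixed edge of weight $1$, the free options are free edges of weight $M$, and there are no other free edges. Every policy determines a vector $u\in\mathbb R^N$, and a number $\hat F\in[-1,1]$ for each option $F$ of each cell, such that:*

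* *(a) $|\hat F-F(u)|\le\delta$, and $\hat F=0$ if $F$ is the zero form;*
* *(b) $u_i$ is the weighted mean of $\hat F$ over the active options of cell $i$;*
* *(c) the next policy activates the free option $F$ of cell $i$ if and only if $\hat F\ge u_i$.*

*The instance can be chosen in either of two forms:*

* *(i) with $2N+2$ nodes plus one per nonzero option, and fixed weights at most $\lceil(2N+1)/\delta\rceil$;*
* *(ii) with $O(N^2\log(2/\delta))$ nodes, and all fixed weights equal to $1$.*

*Proof.* The target $v$ and a sink $s$ each have a loop as their only outgoing edge, so $x_v=1$ and $x_s=0$. For each cell, create a node $i$ and a reference node $z_i$. Call $v$, the nodes $i$ and the nodes $z_i$ the *terminals*.

Let $\beta$ be a nonnegative vector on the terminals with sum at most $\alpha^2/2$. We claim that, using only fixed edges, we can give a node a value in
$$[\,\beta\cdot x-\delta,\ \beta\cdot x\,]\tag{2}$$
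under every policy.

For (i), let $Q=\lceil(2N+1)/\delta\rceil$. Link the node to each terminal $k$ with weight $\lfloor Q\beta_k/\alpha\rfloor$, omitting zero weights. Link it to $s$ with the weight that brings the total to $Q$. Rounding loses at most $(2N+1)/Q\le\delta$.

For (ii), we simulate probabilities by uniform gadgets, as in [HDJ11], but compensate for zapping. Let $K=\lceil2(2N+1)/\alpha\rceil$ and $R=\lceil\log_2(1/\delta)\rceil$. Give each terminal, and also $s$, a set of $K$ relay nodes that link only to it. Choose nonnegative integers $n_{r,k}$ greedily so that
$$0\le \frac{2K\beta_k}{\alpha^2}-\sum_{r=1}^R n_{r,k}(\alpha/2)^{r-1}<(\alpha/2)^{R-1}.$$
Then $n_{1,k}\le2K\beta_k/\alpha^2$, and $n_{r,k}<2/\alpha$ for $r\ge2$. Hence $\sum_kn_{r,k}\le K$ for every $r$.

Create $R+1$ layers. The first consists of the given node, and each of the others has $K$ nodes. The last layer links only to $s$. A node of layer $r\le R$ links to all nodes of layer $r+1$, to $n_{r,k}$ relays of each terminal $k$, and to enough relays of $s$ to have out-degree $2K$. The given node then has value
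$$\frac{\alpha^2}{2K}\sum_{r,k}n_{r,k}(\alpha/2)^{r-1}x_k .$$
This falls short of $\beta\cdot x$ by at most $2^{-R}\le\delta$, which proves the claim.

Now define $u_i=y_i-x_{z_i}=x_i/\alpha-x_{z_i}$. Substituting this expression and $1=x_v$, write each option as $F(u)=\tilde F\cdot x$. The vector $\tilde F$ is supported on the terminals and has $\ell_1$-norm at most $2\rho/\alpha$. Let $Z_i$ be the sum of the entrywise absolute values $|\tilde F|$ over the options of cell $i$. The vectors $Z_i$ and $Z_i+\tilde F$ are nonnegative, with sums at most $8\rho/\alpha=\alpha^2/2$.

Apply (2) to $z_i$ with $\beta=Z_i$. The edge of a zero option of cell $i$ leads to $z_i$. The edge of any other option $F$ leads to a new node, to which we apply (2) with $\beta=Z_i+\tilde F$. Let $\hat F$ be the value of the endpoint minus $x_{z_i}$. Both errors in (2) have the same sign, which gives (a). Properties (b) and (c) are the identity $y=Px$ and rule (1), shifted by $x_{z_i}$. The node counts follow from the construction. ∎

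If PageRank is to be minimized, the inequality in (1) is reversed. Realizing the forms $-F(-u)$ and negating $u$ and all $\hat F$ restores (a)–(c). All our lower bounds therefore hold for minimization too.

### 2.2 A cell that can be held back

Consider a cell with fixed option $g$ and free options $a=0$ and $b$. Its *state* is its set of active free options. Write *hi* for the free option with the larger of the numbers $\hat a=0$ and $\hat b$, and *lo* for the other.

**Lemma 2.** *If $2/M<|\hat b|<|\hat g|$, the next state is given by the following table.*

| current state | $\emptyset$ | {hi} | {lo} | $\{a,b\}$ |
|---|---|---|---|---|
| $\hat g>0$ | $\emptyset$ | $\emptyset$ | {hi} | {hi} |
| $\hat g<0$ | $\{a,b\}$ | {hi} | $\{a,b\}$ | {hi} |

*Proof.* In state $\emptyset$ we have $u_i=\hat g$, which gives the first column.

If a single free option $F$ is active, then $u_i-\hat F=(\hat g-\hat F)/(M+1)$. This has the sign of $\hat g$, so $F$ is kept exactly when $\hat g<0$. Its absolute value is less than $2/M<|\hat b|$, so the other option is activated exactly when it is hi.

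If both are active, then $|u_i-\hat b/2|=|\hat g-\hat b/2|/(2M+1)<1/M$. So $u_i$ lies strictly between $0$ and $\hat b$, and only hi is kept. ∎

Thus, while $\hat g>0$, a cell in state {lo} is held back for as long as the sign of $\hat b$ alternates. It is released to $\emptyset$ when the sign repeats. A negative $\hat g$ resets it.

### 2.3 A counter that produces its own clock

Fix an odd integer $B\ge3$ and an integer $L\ge1$, and put
$$T=B^L,\quad m=2L(B-1),\quad \lambda=\lceil4B/\rho\rceil,\quad \xi_\ell=\lambda^{\ell-L},\quad \eta=\frac{\rho\,\xi_0}{144\,m^3}.$$
The *counter* has $m\ge4$ cells $i=(\ell,\sigma,j)$, with level $0\le\ell<L$, sign $\sigma=\pm1$ and index $1\le j\le B-1$. Write $U_i=u_i/\xi_\ell$, and define the affine forms
$$\Pi_\ell=1+2\sum_{k=\ell}^{L-1}\sum_{\sigma',j'}\sigma'(-1)^{j'}U_{k,\sigma',j'}\qquad(0\le\ell\le L),$$
$$D_i=\sum_{k<\ell}\Big(B-1-\sum_{\sigma',j'}U_{k,\sigma',j'}\Big)+\sum_{j'<j}\big(1-U_{\ell,\sigma,j'}\big),$$
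$$H_i=m\big(\sigma\Pi_0+(-1)^j\big)+(-1)^j(1-2D_i)+3m\big(\sigma\Pi_{\ell+1}-1\big).$$
The form $\Pi_\ell$ will change sign every $B^\ell$ iterations, and $D_i$ will detect when cell $i$ is due for release. The options of cell $i$ are
$$g_i=\xi_\ell\,\sigma\,\Pi_{\ell+1}\ \ \text{(fixed)},\qquad a_i=0,\qquad b_i=\eta H_i .$$

These options form a system. First,
$$\|g_i\|\le\frac1\lambda+\frac{4(B-1)}{\lambda-1}\le\frac{4B}\lambda\le\rho .$$
Second, as a form in $U$, the constant term and every coefficient of $H_i$ are at most $9m$ in absolute value. Therefore
$$\|b_i\|\le 9m(m+1)\eta/\xi_0\le\rho/(12m).\tag{3}$$

We now describe the whole run. For $0\le t<T$, let $t_0,\dots,t_{L-1}$ be the base-$B$ digits of $t$, least significant first. Let $p_\ell=(-1)^{\lfloor t/B^\ell\rfloor}$. Since $B$ is odd,
$$p_L=1,\qquad p_\ell=(-1)^{t_\ell}p_{\ell+1}.$$
Cell $(\ell,\sigma,j)$ is *on duty* at time $t$ if $p_{\ell+1}=\sigma$, and *off duty* otherwise. Its *local time* is $r=t\bmod B^{\ell+1}$. The policy $\mu_t$ gives it the following state.

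| duty | local time | state |
|---|---|---|
| on | $r<jB^\ell$, $r$ even | $\{a\}$ |
| on | $r<jB^\ell$, $r$ odd | $\{b\}$ |
| on | $r\ge jB^\ell$ | $\emptyset$ |
| off | $r=0$ | $\emptyset$ |
| off | $r=1$ | $\{a,b\}$ |
| off | $r\ge2$ | $\{a\}$ |

The *ideal vector* $\bar u$ at time $t$ is defined by $\bar U_i=\sigma p_{\ell+1}$ if cell $i$ is in state $\emptyset$, and $\bar U_i=0$ otherwise.

**Lemma 3.** *We have $\Pi_\ell(\bar u)=p_\ell$ for all $\ell$, and $1\le|H_i(\bar u)|\le10m$ for all $i$. The sign of $H_i(\bar u)$ is:*

* *negative if $i$ is off duty;*
* *$(-1)^r$ if $i$ is on duty and $r<jB^\ell-1$;*
* *$-(-1)^r$ if $i$ is on duty and $r=jB^\ell-1$.*

*Proof.* At level $\ell$, an on-duty cell has $\bar U=1$ if $j\le t_\ell$, and $\bar U=0$ otherwise. The off-duty cells all have $\bar U=-1$ if $B^{\ell+1}$ divides $t$, and all have $\bar U=0$ otherwise. Their alternating sum vanishes because $B-1$ is even. By downward induction from $\Pi_L=1$,
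$$\Pi_\ell(\bar u)=p_{\ell+1}\Big(1+2\sum_{j=1}^{t_\ell}(-1)^j\Big)=p_{\ell+1}(-1)^{t_\ell}=p_\ell .$$

The sum of $\bar U$ over level $k$ is $-(B-1)$ if $B^{k+1}$ divides $t$, and $t_k$ otherwise. So every bracket in $D=D_i(\bar u)$ is a nonnegative integer, and $0\le D\le m$. It follows that $|H_i(\bar u)|\le2m+2m+6m$. Since $m$ is even, $H_i(\bar u)$ is an odd integer, and hence nonzero.

If $i$ is off duty, the last term of $H_i(\bar u)$ is $-6m$ and the others sum to at most $4m$.

Suppose that $i$ is on duty and $r<jB^\ell$. Then the last term vanishes and $\sigma p_0=(-1)^r$, so
$$(-1)^rH_i(\bar u)=\begin{cases}2m+1-2D&\text{if }r\equiv j\pmod 2,\\ 2D-1&\text{otherwise.}\end{cases}$$
The first expression is positive, and the second is negative exactly when $D=0$. Now $D=0$ means that $t_k=B-1$ for all $k<\ell$ and that $t_\ell\ge j-1$. As $r<jB^\ell$, this is equivalent to $r=jB^\ell-1$. That value of $r$ has the parity of $j-1$, so it falls in the second case. ∎

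**Lemma 4.** *Realize the counter by Lemma 1 with $\delta\le\eta/16$ and $M\ge16/\eta$. Under $\mu_t$ we have $\|u-\bar u\|_\infty\le12m\eta$. From $\mu_0$, PI visits $\mu_0,\mu_1,\dots,\mu_{T-1}$ and then stops.*

*Proof.* Let $E=\|u-\bar u\|_\infty$. If cell $i$ is in state $\emptyset$, then $u_i=\hat g_i$, and $\bar u_i=g_i(\bar u)$ by Lemma 3. Hence $|u_i-\bar u_i|\le\rho E+\delta$. In any other state, $\bar u_i=0$ and
$$|u_i|\le|\hat b_i|+1/M\le10m\eta+\rho E+\delta+1/M .$$
Thus $(1-\rho)E\le(10m+\tfrac18)\eta$. Since $\rho\le1/16$, this gives $E\le12m\eta$.

Using $\|g_i\|\le\rho$ and (3), we obtain
$$|\hat g_i-\xi_\ell\sigma p_{\ell+1}|\le m\eta,\qquad|\hat b_i-\eta H_i(\bar u)|\le\eta/8 .$$
Since $\xi_\ell>12m\eta$, we have
$$2/M<7\eta/8\le|\hat b_i|\le11m\eta<|\hat g_i| ,$$
so Lemma 2 applies. Moreover, $\hat g_i>0$ exactly when $i$ is on duty, and $\hat b_i$ has the sign of $H_i(\bar u)$. There are four cases.

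1. *On duty, $r<jB^\ell-1$.* The active option is lo, so the cell exchanges $\{a\}$ and $\{b\}$.
2. *On duty, $r=jB^\ell-1$.* The active option is hi, so the cell moves to $\emptyset$.
3. *On duty, $r\ge jB^\ell$.* The cell stays in $\emptyset$. This is also the required state if it goes off duty at time $t+1$.
4. *Off duty.* Here hi is $a$, so the transitions are $\emptyset\to\{a,b\}\to\{a\}\to\{a\}$. Since $B^{\ell+1}\ge3$, the cell is in state $\{a\}$ when it next comes on duty.

So $\mu_t$ is followed by $\mu_{t+1}$ for $t<T-1$. These two policies differ: at the lowest level $\ell$ with $t_\ell<B-1$, the on-duty cell with $j=t_\ell+1$ is in case 2.

At $t=T-1$, every on-duty cell is in case 3 and every off-duty cell is in state $\{a\}$, so nothing changes. ∎

### 2.4 Proofs of the lower bounds

*Proof of Theorem 2.* Take $B=3$, so that $m=4L$. Use form (i) of Lemma 1 with $\delta=\eta/16$ and $M=\lceil16/\eta\rceil$. The instance has $4m+2$ nodes and $2m$ free edges. Its weights are $O(m^4\lambda^L)=2^{O(L)}$. By Lemma 4, PI takes $3^L$ iterations. ∎

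*Proof of Theorem 3.* Since $\lambda=O(B)$, we can fix an odd $B\ge3$ with $\lambda^{1-\varepsilon/2}\le B$. Let $X=fW$ and $L=\lceil(1-\varepsilon)\log_BX\rceil$. Then
$$T\ge X^{1-\varepsilon},\qquad\lambda^L\le\lambda X^{1-\varepsilon/2},\qquad m=O(\log X).$$
We have $f\ge C$ and $\log_2X\le\log_2f+f/C$, so $2m\le f$ when $C$ is large. Let $k=\lfloor f/(2m)\rfloor$ and $M=kW$. Then $M\ge X/(4m)$, whereas $16/\eta=O(m^3X^{1-\varepsilon/2})$. Since $X\ge C$, we get $M\ge16/\eta$ when $C$ is large.

Use form (ii) of Lemma 1 with $\delta=\eta/16$, which takes $O(\log^3X)$ nodes. Replace each free edge by $k$ free edges of weight $W$. They lead to the original endpoint and to $k-1$ new copies of it, each with the same outgoing edges as the original. Copies always have equal values, so edges that start in the same state are always switched together. The run is therefore the one in Lemma 4. There are $2mk\le f$ free edges, and we have added at most $f$ nodes. ∎

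## 3 Predicting PI is PSPACE-complete

The counter supplies a clock, $\Pi_0\approx(-1)^t$, for exponentially many iterations. We use it to drive two copies of a circuit that read each other in turn. This plan is due to Fearnley and Savani [FS15, FS16], who used it for Dantzig's rule and for strategy improvement in games.

**Theorem 4.** *Fix a rational $c\in(0,1)$. Given an instance with weights in binary, an initial policy and a free edge, it is PSPACE-complete to decide whether that edge is active at some point in the run of PI. This holds even with at most two free edges leaving each node.*

*Proof.* Simulating PI takes polynomial space.

For hardness, consider $q$ bits with given initial values, updated simultaneously by rules
$$\omega_h(t+1)=\mathrm{NOR}\big(\omega_{h'}(t),\omega_{h''}(t)\big),$$
where $h'$ and $h''$ depend on $h$. Deciding whether $\omega_1(t)=1$ for some $t$ is PSPACE-hard. To see this, compute the step function of a polynomial-space machine by a layered NOR circuit of depth $d$, with one configuration bit flagging acceptance. Identify the output layer with the input layer, and initialize each remaining layer with its value on the starting configuration. At time $t$, the input layer holds configuration number $\lceil t/d\rceil$.

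If $\omega_1$ ever equals $1$, it does so before time $2^q$. Take the counter with $B=3$ and $L=q+1$, and let $\theta=\rho/4\le1/64$. Add a cell $(h,\sigma)$ for each bit $h$ and each sign $\sigma$, and one output cell. Each new cell has the fixed option $0$ and one free option. With $Y_{h,\sigma}=u_{h,\sigma}/\eta$, the free options are
$$F_{h,\sigma}=\eta\Big[\tfrac12(1+\sigma\Pi_0)+\theta\big(\tfrac12-Y_{h',-\sigma}-Y_{h'',-\sigma}\big)\Big],$$
$$F_{\rm out}=\eta\theta\Big[Y_{1,+}+Y_{1,-}-\tfrac12-5U_{L-1,+,1}\Big].$$
Their norms are at most $2\theta+(m+2)\eta/\xi_0\le\rho$.

Apply Lemma 1(i) with $\delta=\eta\theta/12$ and $M=\lceil16/\eta\rceil\ge1/\theta$. This takes polynomial time. Start the counter in $\mu_0$. Among the new edges, activate exactly those of the cells $(h,+)$ with $\omega_h(0)=1$.

The options of the counter do not involve the new variables, so the proof of Lemma 4 applies unchanged to its cells. They follow $\mu_0,\dots,\mu_{T-1}$ and then remain in $\mu_{T-1}$. Throughout,
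$$|U_i-\bar U_i|\le12m\eta/\xi_0=\theta/(3m^2).$$
Hence $\Pi_0(u)$ is within $\theta/6$ of $\Pi_0(\bar u)$. Putting $\chi_\sigma=\frac12(1+\sigma\Pi_0(\bar u))\in\{0,1\}$, we get
$$\Big|\hat F_{h,\sigma}/\eta-\chi_\sigma-\theta\big(\tfrac12-Y_{h',-\sigma}-Y_{h'',-\sigma}\big)\Big|\le\theta/6 .\tag{4}$$

A new cell has $u_i=\frac M{M+1}\hat F$ if its edge is active, and $u_i=0$ otherwise. In both cases the edge is active in the next policy exactly when $\hat F\ge0$. By (4), $\max|Y|\le1+\theta+2\theta\max|Y|$, so $|Y_{h,\sigma}|\le2$ at all times. Using (4) again, $\hat F_{h,\sigma}/\eta$ is within $5\theta$ of $\chi_\sigma$.

We claim that for $t<T$ and $\sigma=(-1)^t$, the edge of $(h,\sigma)$ is active at time $t$ exactly when $\omega_h(t)=1$. This holds at $t=0$. Suppose it holds at time $t$. Then $\chi_\sigma=1$ and $\chi_{-\sigma}=0$, so
$$|Y_{h,\sigma}-\omega_h(t)|\le6\theta,\qquad|Y_{h,-\sigma}|\le5\theta .\tag{5}$$
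By (4), the number $\hat F_{h,-\sigma}/(\eta\theta)$ is within $12\theta+\frac16<\frac12$ of $\frac12-\omega_{h'}(t)-\omega_{h''}(t)$. It is therefore positive if $\omega_h(t+1)=1$ and negative otherwise. This proves the claim.

Finally, $\bar U_{L-1,+,1}$ equals $0$ for $t<3^q$ and $1$ from then on. For $t<3^q$, (5) shows that $\hat F_{\rm out}/(\eta\theta)$ is within $12\theta+\frac1{12}<\frac12$ of $\omega_1(t)-\frac12$. At all later times it is at most $4-\frac12-5+\theta+\frac1{12}<0$. So the output edge is activated at some point if and only if $\omega_1$ ever equals $1$. ∎

## 4 Can PI be any slower?

We give two upper bounds. The first nearly matches Theorem 3, and the second shows that Theorem 2 needs two free edges per node. In this section $f\ge1$, and implied constants are absolute.

For an edge $e=(i,j)$, write $w_e$ for its weight and $x_e$ for $x_j$. Write $w(S)$ for the total weight of a set $S$, and $w_i^0\ge1$ for the total fixed weight leaving $i$. Primes refer to the next policy.

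At each node, rule (1) chooses the active set $S$ so as to maximize $\sum_{e\in S}w_e(x_e-y_i)$. This sum is zero for the current set, so $P'x\ge y$. As usual, it follows that $x'\ge x$ and
$$y'\ge P'x\ge y.\tag{6}$$
The next policy depends only on $x$, so PI stops at some policy $\mu^*$, with vectors $x^*,y^*$ and active sets $S_i^*$.

For $e$ leaving $i$, put $\gamma_e=x_e^*-y_i^*$. The free edges of $\mu^*$ are those with $\gamma_e\ge0$, and $\sum_{e\in S_i^*}w_e\gamma_e=0$. Hence any policy, with active sets $S_i$, satisfies
$$y^*-y=r+\alpha P(y^*-y),\qquad r_i=\frac1{w(S_i)}\sum_{e\in S_i\triangle S_i^*}w_e|\gamma_e|\ \ge 0 .$$
In particular $\mu^*$ is optimal. The *gap* $G=\max_i(y_i^*-y_i)$ satisfies
$$\max_ir_i\le G\le\frac1c\max_ir_i,\qquad0\le x_j^*-x_j\le\alpha G .\tag{7}$$
If $G=0$, the next policy is $\mu^*$.

Both proofs below combine a decrease of the gap with a count of the scales at which it can lie. This method comes from [Ye11, HMZ13]; related analyses for robust MDPs appear in [ACG+26, ZY26b].

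**1. Bounded weights.** The gap can decrease slowly only when many free edges have $|\gamma_e|$ comparable to it, and each edge has this property at few scales.

**Theorem 5.** *If all weights lie in $\{1,\dots,W\}$, then from any initial policy PI stops after*
$$O\Big(\frac fc\Big(W\log\frac2c+\log f\Big)\Big)$$
*iterations.*

*Proof.* Suppose $G>0$, and let $\nu$ be the number of free edges with $cG/3\le|\gamma_e|\le G$. We first show that
$$G'\le\Big(1-\frac{c}{3(1+W\nu)}\Big)G.\tag{8}$$

By (6), it suffices to consider a node with $y_i^*-y_i>(1-c/3)G$. Let $\tau=y_i+cG/3$. Then $\tau<y_i^*-\alpha G-cG/3$. By (7), every edge $e$ leaving $i$ satisfies
$$x_e-\tau>\gamma_e+cG/3 .\tag{9}$$
Hence $\sum_{e\in S_i^*}w_e(x_e-\tau)\ge0$.

Let $A$ consist of the fixed edges leaving $i$ and the free edges leaving $i$ with $x_e\ge\tau$. This choice maximizes the last sum, so $\sum_{e\in A}w_e(x_e-\tau)\ge0$ as well. We have $A\subseteq S_i'$, and each $e\in S_i'\setminus A$ satisfies $y_i\le x_e<\tau$. For such an edge, (9) gives $\gamma_e<-cG/3$, while $\gamma_e\ge x_e-y_i^*\ge-G$. Therefore
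$$w(S_i')\le w(A)+W\nu\le(1+W\nu)\,w(A).$$
By (6),
$$y_i'-y_i\ \ge\ \frac1{w(S_i')}\sum_{e\in S_i'}w_e(x_e-y_i)\ \ge\ \frac{cG}3\cdot\frac{w(A)}{w(S_i')},$$
which proves (8).

Let $I_k=(2^{-k-1},2^{-k}]$, and let $\nu_k$ count the free edges with $c\,2^{-k}/6\le|\gamma_e|\le2^{-k}$. By (8), the gap lies in $I_k$ for at most $4(1+W\nu_k)/c$ iterations. Each edge is counted for at most $1+\log_2(6/c)$ values of $k$, so
$$\sum_k\nu_k\le f\big(1+\log_2(6/c)\big).$$

It remains to count the intervals that the gap visits. For a free edge $e$ leaving $i$, put $q_e=w_e|\gamma_e|/w_i^0$. Among the edges on which the current policy differs from $\mu^*$, choose one with the largest $q_e$. Since $w_i^0\le w(S_i)\le(1+fW)w_i^0$ at every node, (7) gives
$$\frac{q_e}{1+fW}\le G\le\frac{fq_e}c .$$
There are $f$ choices of $e$, so the gap visits at most $f\big(2+\log_2(f(1+fW)/c)\big)$ intervals. Summing $4(1+W\nu_k)/c$ over these intervals, and adding at most two iterations with $G=0$, gives the bound. ∎

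For fixed $c$ and $\varepsilon$, the worst-case number of iterations with at most $f$ free edges and weights at most $W$ therefore lies between $(fW)^{1-\varepsilon}$ and $O(f(W+\log f))$ whenever $f\ge C\log_2(2W)$. For larger $W$ it is $2^{\Theta(f)}$, by Theorem 3 with a smaller weight and the trivial bound $2^f$. For $W=1$, Theorem 5 sharpens Theorem 1 to $O(f\log f)$ iterations, whatever the size of the graph.

**2. One free edge per node.** Call an iteration *node-optimal* if it chooses, at each node, an active set with the largest weighted mean of $x$. Such a set can be found by sorting, as in [FABG13]. If at most one free edge leaves each node, rule (1) is node-optimal. Indeed, it then activates a free edge $e$ exactly when $x_e$ is at least the mean of $x$ over the fixed edges leaving the same node.

**Theorem 6.** *If at most $d$ free edges leave each node, then $O\big(\frac{fd}c\log\frac{2d}c\big)$ node-optimal iterations reach an optimal policy, for any weights. In particular, if $d=1$, PI stops after $O\big(\frac fc\log\frac2c\big)$ iterations.*

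*Proof.* Inequality (6) still holds. Since $S_i^*$ is one of the available sets, (7) gives $y_i'\ge(P'x)_i\ge y_i^*-\alpha G$. Hence $G'\le\alpha G$.

Suppose $G>0$, and take a node $i$ with the largest $r_i$. Choose $e\in S_i\triangle S_i^*$ with the largest $w_e|\gamma_e|$. Let $\bar w$ be the largest of $w_i^0$ and the weights of the active free edges leaving $i$, and put $q=w_e|\gamma_e|/\bar w$. Since $\bar w\le w(S_i)\le(d+1)\bar w$, (7) gives
$$\frac q{d+1}\le G\le\frac{dq}c .$$
There are at most $f(d+1)$ possible values of $q$. Since $G'\le\alpha G$, each of them accounts for at most $1+c^{-1}\ln(d(d+1)/c)$ iterations. ∎

The slow runs of Section 2 thus come from testing each free edge separately against the current mean. At fixed zapping probability, optimizing the links of each node jointly removes the dependence on the weights.
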